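\documentclass[twocolumn,letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The objective value guarantee for the scenario approach via a single induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the theorem of Wang and Jungers that bounds, in probability, the gap between the optimal value of a robust convex program and that of its scenario program. We prove the theorem in full by one induction on the number of constraints. The base case is a union bound, and the inductive step is a linear dependence. No theorem of convex geometry or optimization is invoked, and the constraints that determine the robust optimum are never identified. Short proofs of two refinements follow. An example shows that the theorem contains Helly's theorem as a special case.
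\end{abstract}

\section{Introduction}
A decision that must withstand every value of an uncertain parameter is typically subject to infinitely many constraints. The scenario approach keeps only a random finite sample of them. Its classical theory controls the probability that the resulting decision violates a fresh constraint, see, e.g., \cite{CC05,CG08,C10}. In applications such as data-driven verification \cite{Survey}, one also needs to know how far the sampled optimal value lies below the robust one.

Mohajerin Esfahani, Sutter and Lygeros \cite{ESL15}, building on \cite{KT12}, bounded this gap by way of the violation probability. Wang and Jungers \cite[Theorem 2]{WJ22} obtained a direct bound with confidence $1-d(1-\epsilon)^N$ for $d$ variables and $N$ samples. Extending an idea from \cite{RWJ21}, they show that $d$ constraints determine the robust value, and that the sample is likely to come close to each of them. We know of no other published proof of their theorem.

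The reduction to $d$ constraints has a longer history. It goes back to Levin \cite{L69}; see also \cite{BRB79,B81}. The shortest derivation that we know adjoins a sublevel set of the objective to the constraints and applies Helly's theorem to the enlarged family, as in \cite[proof of Theorem 1.3]{DLOR15}. This would shorten the argument of \cite{WJ22}, but it leaves the geometric work inside the cited theorem.

Our contribution is a short proof that does this work itself. Starting from a cost level that the scenario program reaches often enough, we produce a robustly feasible point of nearly the same cost. Beyond elementary probability, we use only compactness and the linear dependence of $d+1$ vectors in $\mathbb{R}^d$. The two underlying ideas are borrowed. The union bound over $d$ balls is from \cite{WJ22}. Splitting a dependence by signs is Radon's argument for Helly's theorem \cite{R21}, which has also served to count support constraints \cite{ZGSGL15}. The simplification comes from making them the two halves of one induction, so that no intermediate result is needed.

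Section~\ref{sec:pre} sets up the problem and recalls the existing proof. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:explicit} treats two refinements, and Section~\ref{sec:example} gives the example. The proof of the theorem does not depend on these last two sections.

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}_r(\delta)$ for the open ball of radius $r$ around $\delta$, and $\mathbb{R}^+$ for $[0,\infty)$. Tuples of uncertain parameters are written $\omega=(\delta_1,\dots,\delta_k)$, $\omega'=(\delta'_1,\dots,\delta'_k)$ or $\theta=(\theta_1,\dots,\theta_k)$. An empty sum is zero.

\section{Preliminaries}\label{sec:pre}
Let $c\in\mathbb{R}^d$, $X\subseteq\mathbb{R}^d$, $\Delta\subseteq\mathbb{R}^m$ and $f:X\times\Delta\to\mathbb{R}$, and let $\mathbb{P}$ be a Borel probability measure on $\Delta$. Put
\[
X_\delta:=\{x\in X: f(x,\delta)\le 0\}.
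\]
The robust convex program (RCP) and the scenario program for $\omega\in\Delta^k$ have the values
\begin{align}
J^\star&:=\min\{c^\top x: x\in X_\delta \text{ for all }\delta\in\Delta\},\\
g_k(\omega)&:=\min\{c^\top x: x\in X_{\delta_1}\cap\dots\cap X_{\delta_k}\}.
\end{align}
We work under the assumptions of \cite{WJ22}.

\begin{assumption}\label{a:lsc}
The set $X$ is compact, and $f$ is jointly lower semi-continuous.
\end{assumption}

\begin{assumption}\label{a:feas}
The RCP has a feasible point.
\end{assumption}

\begin{assumption}\label{a:conv}
The set $X$ and all the functions $f(\cdot,\delta)$ are convex.
\end{assumption}

\begin{assumption}\label{a:reg}
For some strictly increasing $\varphi:\mathbb{R}^+\to[0,1]$, we have $\mathbb{P}\{\mathbb{B}_r(\delta)\cap\Delta\}\ge\varphi(r)$ for all $\delta\in\Delta$ and $r\in\mathbb{R}^+$.
\end{assumption}

The sets $X_\delta$ are then compact and convex and have a common point, so the minima above exist. The event $\{g_k\le s\}$ is measurable: it is the projection of a closed subset of $X\times\Delta^k$ along the compact factor $X$, hence closed.

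We set $\varphi^{-1}(\epsilon):=\inf\{r:\varphi(r)\ge\epsilon\}$, which is the usual inverse wherever that exists. We take this number to be finite, as the bounds below are otherwise void. Letting $r$ decrease to $\varphi^{-1}(\epsilon)$ in Assumption~\ref{a:reg} gives
\begin{equation}\label{eq:ball}
\mathbb{P}\{\delta':\|\delta'-\delta\|\le\varphi^{-1}(\epsilon)\}\ge\epsilon
\quad\text{for all }\delta\in\Delta.
\end{equation}

For comparison, the proof in \cite{WJ22} runs as follows. Helly's theorem gives $J^\star=\sup g_{d+1}$. The support constraint theorem of \cite{CC05} then lowers $d+1$ to $d$. Next, Weierstrass's theorem provides a maximizer of $g_d$ over the closure of $\Delta^d$. Finally, a ball of measure $\epsilon$ is placed around each entry of this maximizer, and a union bound is combined with a Lipschitz estimate. Only the union bound and the Lipschitz estimate are retained below.

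\section{Objective value performance via induction}\label{sec:main}
This section proves \cite[Theorem 2]{WJ22}. The statement is slightly more general than the original, which takes $N\ge d$ and imposes Assumption~\ref{a:reg} and \eqref{eq:lip} on the closure of $\Delta$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:lsc}--\ref{a:reg} hold, and let $L_g\ge0$ satisfy
\begin{equation}\label{eq:lip}
|g_d(\omega)-g_d(\omega')|\le L_g\max_i\|\delta_i-\delta'_i\|
\end{equation}
for all $\omega,\omega'\in\Delta^d$. Then, for all $N\ge1$ and $\epsilon\in(0,1)$,
\begin{multline}\label{eq:main}
\mathbb{P}^N\{\omega\in\Delta^N: J^\star\le g_N(\omega)+L_g\varphi^{-1}(\epsilon)\}\\
\ge 1-d(1-\epsilon)^N.
\end{multline}
\end{theorem}

Proof: Write $r:=\varphi^{-1}(\epsilon)$ and $\beta:=d(1-\epsilon)^N$. Translating $x$ shifts all optimal values equally, so we may assume that $0\in X_\delta$ for every $\delta$. Take any $s$ with $\mathbb{P}^N\{g_N\le s\}>\beta$, and put $t:=s+L_gr$. We show by induction on $k\ge d$ that
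\begin{equation}\label{eq:claim}
g_k(\theta)\le t\quad\text{for all }\theta\in\Delta^k.
\end{equation}

Let $k=d$. By \eqref{eq:ball} and the union bound, the probability that some $\theta_i$ has none of the $N$ samples within distance $r$ is at most $\beta$. Hence some $\omega$ with $g_N(\omega)\le s$ has, for each $i$, an entry $\delta'_i$ within distance $r$ of $\theta_i$. By \eqref{eq:lip}, and since dropping constraints cannot raise a minimum,
\[
g_d(\theta)\le g_d(\delta'_1,\dots,\delta'_d)+L_gr\le g_N(\omega)+L_gr\le t.
\]

Let $k>d$. For each $i$, the induction hypothesis gives a point $x_i$ with $c^\top x_i\le t$ that lies in $X_{\theta_j}$ for all $j\ne i$. These $k$ vectors of $\mathbb{R}^d$ are linearly dependent. Sorting the terms of a dependence by sign, we get
\begin{equation}\label{eq:dep}
y:=\sum_{i\in I}a_ix_i=\sum_{i\notin I}a_ix_i
\end{equation}
with $I\subseteq\{1,\dots,k\}$ and weights $a_i\ge0$, not all zero. Swap the two sums if necessary and rescale, so that $1=\sum_{i\in I}a_i\ge\sum_{i\notin I}a_i$. The first sum in \eqref{eq:dep} gives $c^\top y\le t$. For each $j$, one of the two sums omits $x_j$, and so expresses $y$ as a convex combination of $0$ and points $x_i$ with $i\ne j$. Thus $y\in X_{\theta_j}$ for every $j$, which proves \eqref{eq:claim}.

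By \eqref{eq:claim}, any finitely many of the compact sets $\{x\in X_\delta:c^\top x\le t\}$ intersect. Hence they all do, and $J^\star\le s+L_gr$. In other words, $\mathbb{P}^N\{g_N\le s\}\le\beta$ for every $s<J^\star-L_gr$. Letting $s$ increase to $J^\star-L_gr$ gives \eqref{eq:main}. $\Box$

\begin{remark}
Convexity entered only through the sets $X_\delta$, so the same proof applies when $f(\cdot,\delta)$ is quasi-convex.
\end{remark}

\section{Sharper and explicit bounds}\label{sec:explicit}
Two refinements accompany the theorem in \cite{WJ22}. Both also have short direct proofs.

\subsection{A sharper confidence level}
For an integer $k\ge0$ with $k\epsilon\le1$, define
\begin{equation}
\Phi(\epsilon;k,N):=\sum_{i=1}^k(-1)^{i-1}\binom{k}{i}(1-i\epsilon)^N.
\end{equation}
Since $\sum_{j=0}^{k-i}\binom{i-1+j}{j}=\binom ki$, this is the function in \cite[Remark 5]{WJ22}. That remark states the next lemma for sets of probability exactly $\epsilon$, and omits the proof because of its length. The setting is that of coupon subset collection \cite{AR01}.

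\begin{lemma}\label{lem:coupon}
Let $k\epsilon\le1$, and let $B_1,\dots,B_k\subseteq\Delta$ be Borel sets of probability at least $\epsilon$. Then $N$ independent samples from $\mathbb{P}$ meet all of them with probability at least $1-\Phi(\epsilon;k,N)$.
\end{lemma}

Proof: Fix $k$ disjoint intervals of length $\epsilon$ in $[0,1]$. Let $u_N(j)$ be the probability that $N$ independent uniform points meet each of $j$ specified intervals among these. By inclusion--exclusion, $u_N(k)=1-\Phi(\epsilon;k,N)$. The difference $D_j:=u_N(j-1)-u_N(j)$ is the probability of missing the first interval while meeting the next $j-1$. It is therefore nonnegative and nonincreasing in $j$, so
\[
u_N(k-h)\ge u_N(k)+hD_k\quad\text{for }0\le h\le k.
\]

We now use induction on $N$, for all $k$ at once. The cases $N=0$ and $k=0$ are trivial. Given $N+1$ samples, let $H$ count the sets $B_i$ that contain the first one, so that $\mathbb{E}H\ge k\epsilon$. The other $N$ samples meet the remaining sets with probability at least
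\[
\mathbb{E}\,u_N(k-H)\ge u_N(k)+k\epsilon D_k=u_{N+1}(k).
\]
The equality follows by conditioning on the first uniform point. $\Box$

\begin{corollary}\label{cor:sharp}
If $\epsilon\le1/d$ in Theorem~\ref{thm:main}, then the right-hand side of \eqref{eq:main} can be replaced by $1-\Phi(\epsilon;d,N)$.
\end{corollary}

Proof: In the proof of Theorem~\ref{thm:main}, take $\beta:=\Phi(\epsilon;d,N)$ and use Lemma~\ref{lem:coupon} in place of the union bound. $\Box$

\subsection{The Lipschitz constant}
An explicit value of $L_g$ is derived in \cite[Proposition 2]{WJ22} from strong duality, with the constant $L_{SP}$ of \cite{ESL15}. The standard device of moving towards a Slater point, see, e.g., \cite{SP21}, gives the same value.

\begin{proposition}\label{prop:lip}
Let Assumptions~\ref{a:lsc} and \ref{a:conv} hold. Suppose that $f(x,\cdot)$ is $L_\delta$-Lipschitz for every $x\in X$, and that $\gamma:=-\sup_{\delta\in\Delta}f(x_0,\delta)>0$ for some $x_0\in X$. Then \eqref{eq:lip} holds with $L_g=L_{SP}L_\delta$, where
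\[
L_{SP}:=\frac{c^\top x_0-\min_{x\in X}c^\top x}{\gamma}.
\]
\end{proposition}

Proof: Let $x$ attain $g_d(\omega)$, and put $\eta:=L_\delta\max_i\|\delta_i-\delta'_i\|$. For every $i$ we have $f(x,\delta'_i)\le\eta$ and $f(x_0,\delta'_i)\le-\gamma$. By convexity, $z:=(\gamma x+\eta x_0)/(\gamma+\eta)$ lies in every $X_{\delta'_i}$. Hence
\[
g_d(\omega')-g_d(\omega)\le\frac{\eta}{\gamma+\eta}\,c^\top(x_0-x)\le L_{SP}\,\eta.
\]
Exchanging $\omega$ and $\omega'$ completes the proof. $\Box$

Inserting this constant in Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp} recovers the explicit bounds of \cite[Corollary 2 and Eq.~(33)]{WJ22}.

\section{An illustrative example}\label{sec:example}
One may ask whether the Lipschitz condition \eqref{eq:lip} makes a geometric step such as \eqref{eq:dep} unnecessary. The following example shows that any proof of the theorem also proves Helly's theorem.

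Let $n\ge d\ge2$, and let $K_1,\dots,K_n\subseteq\mathbb{R}^{d-1}$ be compact convex sets, any $d$ of which intersect. Choose a closed ball $Q$ containing them all. Set $X:=Q\times[0,1]$ and $c:=(0,\dots,0,1)$, and fix a point $v\in Q\times\{1\}$. Let $C_j$ be the convex hull of $(K_j\times\{0\})\cup\{v\}$, and let $f(x,j)$ be the distance from $x$ to $C_j$. Give $\Delta:=\{1,\dots,n\}$ the uniform measure.

Assumptions~\ref{a:lsc}--\ref{a:conv} hold, with $v$ feasible. Assumption~\ref{a:reg} holds with $\varphi(r)=r/(r+n^2)$, because $\varphi(0)=0$, $\varphi(r)<1/n$ for $r\le n$, and balls of larger radius contain $\Delta$. The intersection hypothesis says that $g_d\equiv0$, so $L_g=0$ is admissible.

For $N=d$ and $\epsilon=1/2$, the bound \eqref{eq:main} asserts that $J^\star\le0$ with probability at least $1-d2^{-d}>0$. As $J^\star$ is not random, $J^\star\le0$. A minimizer of the RCP therefore lies in every $K_j\times\{0\}$, and the sets $K_j$ have a common point. This is Helly's theorem for compact convex sets in $\mathbb{R}^{d-1}$.

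\section{Conclusions}
We have proved the objective value guarantee of Wang and Jungers by a single induction. A union bound handles $d$ constraints, a linear dependence adds one constraint at a time, and compactness passes to the robust program. The argument needs no max-min reformulation, no support constraints and no extension to the closure of the uncertainty set. It is about as long as the usual proof of Helly's theorem, which the guarantee contains. The sharper confidence level and the explicit Lipschitz constant follow by equally elementary means.

\end{document}
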